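# Quantum complexity of finding the negative curvature direction from an amplitude-encoded Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum algorithm of Zhang, Hsieh, Liu and Tao prepares a negative curvature direction of a low-rank $d\times d$ Hessian $H$ at a cost polylogarithmic in $d$, using oracles for the columns of $H$. Only its test for the sign of an eigenvalue needs more than a circuit for the amplitude encoding of $H$. We determine the cost of working with that circuit alone.

Let $-\alpha$ be the curvature threshold, let $\epsilon$ be the tolerance, and let $K=\|H\|_F^2/\alpha^2\ge2$. When $d$ exceeds a fixed polynomial in $\|H\|_F/\epsilon$, the worst-case query complexity is $\Theta(K^{2/3}d^{1/3})$. In this range, $k$ copies of the controlled encoding and $T$ queries can succeed only if $k^2+kT^2+T^3=\Omega(K^2d)$. This condition is also sufficient, up to constant factors and an additive number of queries independent of $d$. The upper bound counts copies and queries, not gates, and assumes nothing about rank or eigenvalue gaps. It rests on a collective measurement that returns a classical sketch of the negative part of $H$.

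## 1 Introduction

Second-order methods in non-convex optimization leave a saddle point along a direction in which the Hessian is negative. Zhang, Hsieh, Liu and Tao [1] gave a quantum algorithm for finding such a direction. We study their problem, with a quantum state as the output.

**Negative Curvature Finding (NCF) problem:** *Given access to a real symmetric matrix $H\in\mathbb R^{d\times d}$, its norm $F=\|H\|_F$, and numbers $0<\epsilon<\alpha<F$, either output the state $|u\rangle$ of a unit vector with*
$$u^THu\le-\alpha+\epsilon,$$
*or make the non-vector statement $\lambda_{\min}(H)\ge-\alpha$. The answer must be correct with probability at least $2/3$.*

For rank $r$, bounded spectral norm and $\epsilon$-separated eigenvalue magnitudes, the algorithm of [1] makes $\mathrm{poly}(r,1/\epsilon)\,\mathrm{polylog}(d)$ queries. It uses the two oracles of Kerenidis and Prakash [2]: $U_H$ prepares any requested column, and $V_H$ prepares the vector of column norms. The algorithm first composes them to obtain the **amplitude encoding**
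$$|H\rangle=\frac1F\sum_{i,j}h_{ij}|i\rangle|j\rangle=\frac1F\sum_j\lambda_j|u_j\rangle|u_j\rangle .$$
It then measures $|\lambda_j|$, which leaves $|u_j\rangle$, and finally tests the sign of $\lambda_j$.

The reduced state of $|H\rangle$ is $H^2/F^2$. Quantum principal component analysis [3] therefore gives the magnitudes and the eigenvectors from $|H\rangle$ alone, with a number of copies independent of $d$. The signs are also present in $|H\rangle$, as phases. This suggests an improvement of [1] in which any circuit preparing $|H\rangle$ replaces the column oracles. We show that the logarithmic dependence on $d$ cannot survive this change, and we find the cost up to a constant factor when $d$ is large.

### 1.1 Related work

**Input models.** Under the classical analogue of the oracles of [2], low-rank spectral problems can be solved at a cost polylogarithmic in $d$ [4]. Classical tests of semidefiniteness from entries or linear measurements are studied in [5, 6]. Somma et al. [7] separate amplitude encodings from block encodings for the computation of matrix entries. Mor Yosef and Avron [8] study conversions between the two models. The elementary conversion contracts one register with a maximally entangled state. It block-encodes $H/(F\sqrt d)$, and so leads to NCF algorithms whose cost grows like $\sqrt d$.

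**Lower bounds.** The closest earlier obstruction is due to Haug, Bharti and Koh [9]: testing whether a state is real takes $\Omega(\sqrt d)$ copies. It is relevant here because replacing $u_j$ by $iu_j$ changes the sign of $|u_j\rangle|u_j\rangle$. Sample-to-query lifting [10, 11] loses a square root, so from a $\sqrt d$ copy bound it gives at most $d^{1/4}$.

Cube-root tradeoffs between copies and queries are known for approximate counting, by Aaronson et al. [12] and by Belovs and Rosmanis [13]. Like [13], we use an adversary operator that is diagonal in a harmonic decomposition. We average over a hidden index as in the hybrid argument of [14].

**Algorithms.** Collecting data and then amplifying against it is the pattern of the collision algorithm [15], also used in [12, 13]. Our measurement is related to Keyl's measurement [16] and to tomography through random purification [11, 17]. Those methods estimate a density matrix, and $H^2/F^2$ carries no signs. The substitution behind our measurement comes from classical invariant theory [18], and the square root in its analysis is of Holstein–Primakoff type [19].

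### 1.2 Our contribution

A *query* is a controlled use of a unitary that prepares $|H\rangle$, or of its inverse. A *copy* is the state produced by one controlled preparation. Section 2.2.1 gives the details. Put
$$K=F^2/\alpha^2,\qquad B=K^4F^2/\epsilon^2 .$$
The *semidefiniteness test* is the promise problem of distinguishing $H\succeq0$ from $\lambda_{\min}(H)<-\alpha$. Every NCF algorithm solves it.

**Lower bound.** The first result limits every combination of the two resources.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge400$ and $2\le K\le\sqrt d$. Any algorithm that solves the semidefiniteness test with $k$ copies and $T$ queries satisfies*
$$k^2+kT^2+T^3\ge cK^2d .$$
*This holds even if $H$ has rank $\lceil K/2\rceil$ and its eigenvalue magnitudes are known.*

The proof also applies under all the spectral assumptions of [1]. For rank $r\le\sqrt d$ and $\epsilon<\alpha/r$, it gives $\Omega(r^{2/3}d^{1/3})$ queries (Theorem 4).

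**Matching algorithm.** The second result attains the tradeoff, up to an overhead independent of $d$.

**Theorem 2.** *There is an absolute constant $C$ such that $k$ copies and $T$ queries suffice to solve the NCF problem, for every real symmetric $H$, whenever*
$$T\ge CB\qquad\text{and}\qquad k^2+kT^2+T^3\ge CK^2d .$$
*The semidefiniteness test can also be solved with $O(K\sqrt d+K^4)$ copies and no queries.*

**Corollary 1.** *Let $K\ge2$ and $d\ge K^{10}(F/\epsilon)^6$. With queries only, the complexity of the NCF problem is*
$$\Theta\big((F/\alpha)^{4/3}d^{1/3}\big).$$
*With copies only, the complexity of the semidefiniteness test is $\Theta\big((F/\alpha)^2\sqrt d\big)$.*

The corollary follows because its hypothesis gives $B^3\le K^2d$. There are no logarithmic factors, and $\epsilon$ enters only through the range of $d$. We do not claim that the algorithm is efficient in gates.

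Section 2 fixes the model and lists the known results that we use. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 concludes. The appendices prove four technical lemmas.

## 2 Preliminary

### 2.1 Notations and definitions

The standard basis of $\mathbb R^d$ is $e_0,\dots,e_{d-1}$. For a matrix, $\|\cdot\|$ is the operator norm. We write $H_+$ for the part of $H$ belonging to its positive eigenvalues. All implied constants are absolute. The *flagged part* of a circuit's output is the component in which designated ancillas are zero.

We identify a partition $\mu$ with its Young diagram, which has $|\mu|$ boxes. A box $\square$ in row $i$ and column $j$ has *content* $c(\square)=j-i$. We write $h_\mu$ for the product of the hook lengths, $s_\mu$ for the Schur polynomial, and $\mu+\square$ for a diagram obtained by adding one box.

### 2.2 Techniques

#### 2.2.1 Quantum oracle model

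The oracle is a unitary $W_H$ on $\mathbb C^d\otimes\mathbb C^d$ with $W_H|0,0\rangle=|H\rangle$. An algorithm must work for every such unitary. A query applies controlled $W_H$ or controlled $W_H^\dagger$. A copy is the state
$$|H^{\rm c}\rangle=\tfrac1{\sqrt2}\big(|0\rangle|0,0\rangle+|1\rangle|H\rangle\big).$$
Without the control, $H$ and $-H$ would be indistinguishable. One query produces one copy. Operations that do not depend on $H$ are free.

#### 2.2.2 Polynomial filters and amplitude amplification

The next statement combines the block encoding of a reduced state, the polynomial approximation of a rectangle function, and singular value transformation.

**Theorem 3** [20]. *Let $F=1$, $0<\epsilon<\alpha<1$ and $0<\delta<1/2$. There is a real polynomial $p$ with*
$$|p|\le1\text{ on }[0,1],\qquad |p|\le\delta\text{ on }[0,(\alpha-\epsilon/2)^2],\qquad p\ge\tfrac14\text{ on }[\alpha^2,1],$$
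*and a circuit with $O(\log(1/\delta)/(\alpha\epsilon))$ queries whose flagged part applies exactly $p(H^2)$.*

Suppose that the flagged part of a circuit has norm $\sin\vartheta$, and let $m$ be odd. Amplitude amplification with $m$ calls multiplies that part by $\sin(m\vartheta)/\sin\vartheta$ [21].

#### 2.2.3 Spherical harmonics

The space $L^2(S^{q-1})$ is the orthogonal sum of the spaces of homogeneous harmonic polynomials [22]. Let $N$ act as $\ell$ on those of degree $\ell$. The positive spherical Laplacian is $N(N+q-2)$. If $f$ is harmonic and homogeneous of degree $\ell$, then
$$v_if-\frac{\|v\|^2\,\partial_if}{2\ell+q-2}\ \text{ is harmonic},\qquad \sum_i\|\partial_if\|^2=\ell(2\ell+q-2)\|f\|^2. \tag{1}$$

#### 2.2.4 Fock space and Schur polynomials

Give polynomials in complex variables the inner product of $L^2(\gamma)$, where $\gamma$ is the standard complex Gaussian measure. Multiplication by a variable is then adjoint to differentiation in it. Let $\mathcal P$ be the completed space of polynomials in the entries $x_{ij}$ of a $d\times d$ matrix $X$. Its degree $m$ part is $\mathrm{Sym}^m(\mathbb C^d\otimes\mathbb C^d)$, with $Y^{\otimes m}$ corresponding to $(\sum Y_{ij}x_{ij})^m/\sqrt{m!}$. Put $e_Y=\exp(\sum Y_{ij}x_{ij})$. We use the following standard facts [23, 24].

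**(S1)** Under $U(d)\times U(d)$, we have $\mathcal P=\bigoplus_\mu\mathcal P_\mu$, over diagrams with at most $d$ rows. The summands are irreducible and pairwise inequivalent. Under the left factor alone, $\mathcal P_\mu$ is the isotypic component of type $\mu$. The projector $\Pi_\mu$ onto it satisfies $\|\Pi_\mu e_Y\|^2=s_\mu(Y^\dagger Y)/h_\mu$.

**(S2)** We have $x_{ij}\mathcal P_\mu\subset\bigoplus_\square\mathcal P_{\mu+\square}$. Under the left $U(d)$, the space $\mathbb C^d\otimes\mathcal P_\mu$ splits into components of types $\mu+\square$. On such a component, the Jucys–Murphy operator
$$\mathbf E=\sum_{i,j}|i\rangle\langle j|\otimes\sum_lx_{jl}\partial_{il}$$
acts as $c(\square)$.

**(S3)** As formal series in variables $\xi_i$,
$$\prod_i(1-\xi_i)^{-n}=\sum_\pi s_\pi(1^n)s_\pi(\xi),\qquad e^{\sum_i\xi_i}=\sum_\rho\frac{s_\rho(\xi)}{h_\rho}.$$
Here $s_\pi(1^n)=h_\pi^{-1}\prod_{\square\in\pi}(n+c(\square))$, which vanishes if $\pi$ has more than $n$ rows. The coefficient of $s_\mu$ in $s_\pi s_\rho$ vanishes unless $\pi\subset\mu$. If $\pi$ consists of the first $n$ rows of $\mu$, this coefficient is $1$ when $\rho$ consists of the remaining rows, and $0$ otherwise.

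We also use two Gaussian estimates.

**(G1)** A polynomial $f$ of degree at most $k$ in Gaussian variables, with values in a Hilbert space, satisfies $\|f\|_4\le3^{k/2}\|f\|_2$ [25].

**(G2)** A real $d\times n$ standard Gaussian matrix has norm above $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$ [26].

## 3 Lower bound for Negative Curvature Finding

We prove a version of Theorem 1 with prescribed eigenvalue magnitudes.

**Theorem 4.** *Let $d\ge400$, $1\le r\le\sqrt d$ and $\lambda_1,\dots,\lambda_r\in(\alpha,2\alpha]$. Suppose that $k$ copies and $T$ queries solve the semidefiniteness test on all rank $r$ matrices with these eigenvalue magnitudes. Then $k^2+kT^2+T^3=\Omega(r^2d)$.*

Theorem 1 is the case $r=\lceil K/2\rceil$ and $\lambda_j=F/\sqrt r$. For $\epsilon<\alpha/r$, the choice $\lambda_j=\alpha(1+j/r)$ is $\epsilon$-separated. The matrices are then Hessians of $2\alpha$-smooth quadratic functions that satisfy the assumptions of [1].

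### 3.1 Challenges to prove the lower bound

The first difficulty is that the substitution $v\mapsto iv$ leaves the real sphere. We imitate it by the unitary $\Gamma=i^N$ on $L^2(S^{q-1})$. Let $S$ be multiplication by $v\otimes v$. The next lemma says that $\Gamma$ nearly anticommutes with $S$ on functions of low degree. Here and below, functions may take values in a Hilbert space.

**Lemma 1.** *Let $q\ge3$. Both $\|(\Gamma S+S\Gamma)f\|^2$ and $\|(\Gamma S^\dagger+S^\dagger\Gamma)f\|^2$ are at most $16\langle f,(N+1)f\rangle/q$. For every integer $t\ge0$,*
$$\|\Gamma v^{\otimes2t}-(-1)^tv^{\otimes2t}\|^2\le8t^2/q .$$

The second difficulty is the dependence on $r$. We must show that an algorithm cannot build up high degree in all $r$ eigenvectors at once.

Let $V=(v_1,\dots,v_r)$ be a uniformly random real orthonormal frame in $e_0^\perp$. Given the other vectors, $v_j$ is uniform on the unit sphere of a space $\mathcal U_j$ of dimension $q=d-r$. Define $N_j$, $\Gamma_j$ and $S_j$ on functions of $V$ by acting on this sphere, with the other vectors fixed. The operators $N_j$ need not commute, but their sum is controlled.

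**Lemma 2.** *Let $d,r$ be as in Theorem 4. If $f$ is a polynomial in the entries of $V$ of degree at most $D\le6d$, then*
$$\sum_{j=1}^r\langle f,N_jf\rangle\le8D\|f\|^2 .$$

Both lemmas are proved in Appendix A.

### 3.2 Hiding the sign of one eigenvalue

*Proof of Theorem 4.* We may assume $k,T\le d$, since otherwise the conclusion follows from $r^2\le d$. Define
$$H_0=\sum_l\lambda_lv_lv_l^T,\qquad H_j=H_0-2\lambda_jv_jv_j^T\quad(1\le j\le r).$$
Then $H_0\succeq0$ and $\lambda_{\min}(H_j)<-\alpha$. All these matrices have the same Frobenius norm $F$, and $b_j=\lambda_j/F\le2/\sqrt r$.

For $0\le j\le r$, let $A_j$ be multiplication by the vector $|0,0\rangle-|H_j\rangle$, which has norm $\sqrt2$. We give the algorithm the reflection
$$W_j=I-A_jA_j^\dagger .$$
It maps $|0,0\rangle$ to $|H_j\rangle$. It is real and symmetric, so it equals its inverse, its transpose and its conjugate.

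Defer all measurements. Let $\phi_j^t$ be the state after $t$ queries on input $H_j$. As a function of $V$, it is a unit vector in $L^2$ with values in the workspace. It is also a polynomial of degree at most $2k+4t$. Put
$$\delta_j^t=\|\phi_j^t-\Gamma_j\phi_0^t\|\qquad(1\le j\le r).$$
The unitary $\Gamma_j$ commutes with all fixed workspace operators. It also commutes with multiplication by any function of the vectors other than $v_j$.

**The final states.** The vectors $\Gamma_j\phi_0^T$ and $\phi_0^T$ give the same output distribution. On the other hand, the probabilities of the answer "semidefinite" in $\phi_0^T$ and $\phi_j^T$ differ by at least $1/3$. Hence $\delta_j^T\ge1/3$ for every $j$.

**The copies.** Fix the vectors other than $v_j$. The copies for $H_0$ and $H_j$ have the form
$$\chi\pm\frac{b_j}{\sqrt2}|1\rangle|v_j\rangle|v_j\rangle,$$
where $\chi$ is fixed and orthogonal to $|1\rangle\otimes\mathcal U_j\otimes\mathcal U_j$. Expand the $k$-th tensor power according to the positions that contain the second term. Different sets of positions give values in fixed orthogonal subspaces, and this remains true after applying $\Gamma_j$. Weighted by squared norm, the number $t$ of such positions is binomial with mean $kb_j^2/2\le2k/r$. Lemma 1 gives
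$$\delta_j^0\le\sqrt{8\,\mathbb E\,t^2/q}\le\sqrt{8/q}\,(2k/r+1). \tag{2}$$

**One query.** We have
$$\begin{aligned}W_j\Gamma_j-\Gamma_jW_0&=(\Gamma_jA_0-A_j\Gamma_j)A_0^\dagger+A_j(\Gamma_jA_0^\dagger-A_j^\dagger\Gamma_j)\\&=-b_j\big[(\Gamma_jS_j+S_j\Gamma_j)A_0^\dagger+A_j(\Gamma_jS_j^\dagger+S_j^\dagger\Gamma_j)\big].\end{aligned}$$
Let $f$ be the part of the state on which query $t+1$ acts, on input $H_0$, and put $g=A_0^\dagger f$. By Lemma 1,
$$\delta_j^{t+1}\le\delta_j^t+\frac8{\sqrt{rq}}\Big(\langle g,(N_j+1)g\rangle^{1/2}+\sqrt2\,\langle f,(N_j+1)f\rangle^{1/2}\Big).$$
Neither $f$ nor $g$ depends on $j$. They have degree at most $D=2k+4T\le6d$, and norms at most $1$ and $\sqrt2$. By Lemma 2 and the Cauchy–Schwarz inequality, the average of $\delta_j^t$ over $j$ increases by at most
$$\frac{16\sqrt2}{\sqrt{rq}}\sqrt{1+8D/r}. \tag{3}$$

**Summing the errors.** Since $q\ge0.95d\ge380$, we have $\sqrt{8/q}<1/6$. Combining $\delta_j^T\ge1/3$ with (2) and (3) gives
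$$k^2+T^2(k+T+r)=\Omega(r^2d).$$
If $rT^2$ contributes at least half of the left side, then $T=\Omega(\sqrt{rd})$. In that case $T^3=\Omega(r^2d)$, because $r\le d$. Otherwise the term $rT^2$ can be dropped. ∎

**Remark.** For $r=1$, the bound survives even if $V_H$ and all the magnitudes $|h_{ij}|$ are supplied. Take $v$ uniform in $\{\pm q^{-1/2}\}^q$, so that these extra data are constant, and let $N$ be the Fourier degree. At degree $\ell$, the lowering part of multiplication by $v$ has squared norm $\ell/q$. This is all that the proof of Lemma 1 needs, and Lemma 2 is immediate.

## 4 Quantum Negative Curvature Finding algorithm

In this section we rescale so that $F=1$. Then $K=\alpha^{-2}$ and $B=\alpha^{-8}\epsilon^{-2}$.

The algorithm first learns a classical matrix $G$ that is correlated much more strongly with the large negative eigendirections than with the positive ones. When $k\ll d$, this correlation is far too weak to describe an eigenvector. It is still enough to guide amplitude amplification.

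> **Algorithm 1: NCF from the amplitude encoding**
>
> **Input:** $k$ copies of $|H^{\rm c}\rangle$, the oracle $W_H$, and the parameters $\alpha,\epsilon$.
>
> **Output:** a state or the non-vector statement.
>
> 1. Obtain $G$ from Algorithm 2. Put $\Delta=12\sqrt{d+k}$. If $\|G\|>\Delta$, make the non-vector statement.
> 2. Form the circuit that prepares $|H\rangle$, applies $G^T/\Delta$ to the second register through a unitary dilation, amplifies the flagged part, and applies $p(H^2)$ to the first register.
> 3. Amplify this circuit with $O(K)$ calls.
> 4. On success, measure the second register and output the first. Otherwise make the non-vector statement.

Section 4.1 constructs the sketch $G$, and Section 4.2 analyzes it. Section 4.3 fixes the amplification schedules and counts the queries.

### 4.1 Negative Part Sketching

**Theorem 5.** *There is an absolute constant $C_0$ such that, for every $k\ge C_0$ divisible by $4$, Algorithm 2 measures $k$ copies and returns a real matrix $G$ with $d$ rows. For every real symmetric $H$ with $F=1$, the following hold together with probability at least $0.95$:*

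*(a) $\|G\|\le12\sqrt{d+k}$.*

*(b) $\|HG\|_F^2\le C_0k$.*

*(c) $\|H_+G\|_F^2\le C_0\sqrt k$.*

*(d) $\|G^Tu\|^2\ge k\lambda^2/4$, for any one fixed unit eigenvector $u$ whose eigenvalue satisfies $\lambda<0$ and $\lambda^2\ge C_0/\sqrt k$.*

The contrast between $\sqrt k$ in (c) and $k$ in (d) is what separates the signs. Neither estimate depends on the dimension or the rank.

Put $\nu=k/4$ and $n=\lceil\sqrt k\rceil$. Let $Z$ and $Z'$ be $d\times n$ matrices of new complex variables. For a polynomial $f\in\mathcal P$, let $\sigma_tf$ be the part of
$$f(ZZ'^T+X)$$
that has degree $t$ in $Z$. The map $\sigma_t$ is equivariant for $U(d)\times U(d)$. Write $\mu^\uparrow$ for the first $n$ rows of $\mu$, and $\mu^\downarrow$ for the remaining rows.

**Lemma 3.** *On $\mathcal P_\mu$, the map $\sigma_t$ vanishes for $t>|\mu^\uparrow|$. For $t=|\mu^\uparrow|$, it multiplies squared norms by*
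$$\theta_\mu=h_\mu\,s_{\mu^\uparrow}(1^n)/h_{\mu^\downarrow}>0 .$$

Define $J$ on $\mathcal P_\mu$ to be $\theta_\mu^{-1/2}\sigma_{|\mu^\uparrow|}$. The images for different $\mu$ are inequivalent irreducible representations, so they are orthogonal. Thus $J$ is an equivariant isometry on $\mathcal P$. It moves the first $n$ rows of each diagram into $Z,Z'$ and leaves the others in $X$. Keeping this remainder is what allows $H$ to have arbitrary rank.

> **Algorithm 2: Negative Part Sketching**
>
> **Input:** $k$ copies of $|H^{\rm c}\rangle$.
>
> **Output:** a real $d\times2n$ matrix $G$.
>
> 1. View the symmetric input state as an element of $\bigoplus_{m\le k}\mathrm{Sym}^m(\mathbb C^d\otimes\mathbb C^d)$, where $m$ counts the control qubits equal to $1$.
> 2. Test whether $m\ge\nu$, without measuring $m$ itself. If not, return $G=0$. Otherwise discard the first $\nu$ tensor factors and view the rest as a state on $\mathcal P$.
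> 3. Apply $J$. Regard the result as an element of $L^2(\gamma)$ and measure the coordinates $Z,Z'$.
> 4. Return $G=[\,\mathrm{Re}(Z-\overline{Z'}),\ \mathrm{Im}(Z-\overline{Z'})\,]$.

The analysis depends on how $\theta_\mu$ changes when a box is added. Put $\kappa(\mu,\square)=\sqrt{\theta_{\mu+\square}/\theta_\mu}$ if $\square$ lies in the first $n$ rows, and $\kappa(\mu,\square)=0$ otherwise.

**Lemma 4.** *If $|\mu|\le k$ and $c=c(\square)\ge1$, then $\kappa(\mu,\square)\ge\sqrt c-k/c^{3/2}$.*

Lemmas 3 and 4 are proved in Appendix B.

### 4.2 Error analysis of the sketch

After step 1, the state is $\sum_m\sqrt{\beta_m}\,|H\rangle^{\otimes m}$, where $\beta$ is the law $\mathrm{Bin}(4\nu,1/2)$. This law and $\nu+\mathrm{Poisson}(\nu)$ both have mean $2\nu$ and variance $\nu$. By the local central limit theorem, their total variation distance tends to zero.

For large $k$, the state after step 2 is therefore within trace distance $0.01$ of
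$$\psi=\sum_m\sqrt{e^{-\nu}\nu^m/m!}\;|H\rangle^{\otimes m}=e^{-\nu/2}e_Y,\qquad Y=\sqrt\nu\,H,$$
uniformly in $H$ and $d$. We analyze the measurement on $\psi$ and charge $0.01$ to the failure probability. All sums below converge absolutely, because the homogeneous parts of $\psi$ decay faster than exponentially.

Fix a real unit eigenvector $u$ of $H$ with eigenvalue $\lambda$. Put $y=\sqrt\nu\,\lambda$, so that $y^2\le\nu$. Define the random vectors $a=Z^Tu$ and $a'=Z'^Tu$ in $\mathbb C^n$. The key estimate shows that their correlation has the sign of $\lambda$ and nearly the largest possible size.

**Lemma 5.** *We have $\mathbb E\sum_la_la'_l=y\bar\kappa$ for a number $\bar\kappa\ge0$ with $|y|\bar\kappa\ge y^2-3\sqrt k$.*

*Proof.* Let $x_u=u^TXu$, and let $m_u$ be multiplication by $u^TZZ'^Tu=\sum_la_la_l'$. Take $f\in\mathcal P_\mu$ and $t=|\mu^\uparrow|$. Lemma 3 gives
$$\sigma_{t+1}(x_uf)=m_u\sigma_tf+x_u\sigma_{t+1}f=m_u\sigma_tf .$$
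Decompose $x_uf$ by (S2). The map $\sigma_{t+1}$ kills the components whose new box lies below row $n$. Hence
$$m_uJf=\sum_\square\kappa(\mu,\square)\,J\Pi_{\mu+\square}x_uf .$$
With $\psi_\mu=\Pi_\mu\psi$, we obtain
$$\mathbb E\sum_la_la_l'=\langle J\psi,m_uJ\psi\rangle=\sum_{\mu,\square}\kappa(\mu,\square)\langle\psi_{\mu+\square},x_u\psi_\mu\rangle. \tag{4}$$

We now write this sum as an expectation. Let $Q_\pi$ project onto left type $\pi$ in $\mathbb C^d\otimes\mathcal P$. It commutes with each $I\otimes\Pi_\mu$. The map
$$D_uf=\sum_{i,j}e_i\otimes u_j\partial_{ij}f$$
is equivariant for the left $U(d)$, and $D_u\psi=Yu\otimes\psi=y\,u\otimes\psi$. Therefore $D_u\psi_{\mu+\square}=yQ_{\mu+\square}(u\otimes\psi)$, and
$$\langle\psi_{\mu+\square},x_u\psi_\mu\rangle=\langle D_u\psi_{\mu+\square},u\otimes\psi_\mu\rangle=y\,\|Q_{\mu+\square}(u\otimes\psi_\mu)\|^2 .$$
The squared norms on the right form a probability distribution on pairs $(\mu,\square)$. So (4) equals $y\bar\kappa$, where $\bar\kappa$ is the mean of $\kappa$ under this distribution.

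Under the same distribution, $|\mu|$ is Poisson with mean $\nu$. By (S2), the content $c=c(\square)$ is distributed as the observable $\mathbf E$ in the state $u\otimes\psi$. Put $\zeta=X^Tu$. Then
$$\mathbf E(u\otimes\psi)=\sum_ie_i\otimes(Y\zeta)_i\psi,\qquad\langle\psi,\zeta_i\psi\rangle=yu_i,\qquad\langle\zeta_i\psi,\zeta_j\psi\rangle=y^2u_iu_j+\delta_{ij}.$$
It follows that $\mathbb Ec=y^2$ and $\mathbb Ec^2=y^4+\|Y\|_F^2$. In particular, $\operatorname{Var}c=\nu$.

The remaining claim is trivial for $y=0$. Otherwise put $\tau=c/y^2$. For every pair $(\mu,\square)$,
$$\frac\kappa{|y|}\ge1+\frac{\tau-1}2-4(\tau-1)^2-\frac{3k}{y^4}-2\cdot\mathbf 1[\,|\mu|>k\,]. \tag{5}$$
Indeed, the right side is negative if $|\mu|>k$ or $\tau\le1/2$. In the remaining case $c$ is a positive integer, and Lemma 4 gives $\kappa/|y|\ge\sqrt\tau-3k/y^4$. Then (5) follows from
$$\sqrt\tau-1-\frac{\tau-1}2=-\frac{(\sqrt\tau-1)^2}2\ge-\frac{(\tau-1)^2}2 .$$

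Chebyshev's inequality gives $\Pr[|\mu|>k]\le1/(9\nu)$. Taking expectations in (5) yields
$$y^2-|y|\bar\kappa\le4k/y^2+1 .$$
The left side is also at most $y^2$. The smaller of the two bounds is at most $2\sqrt k+1\le3\sqrt k$. ∎

*Proof of Theorem 5.* In $\psi$, the degree in the variables $X^Tu$ is Poisson with mean $y^2$. By equivariance, $J$ carries this degree to the degree in $a$ plus the degree in $X^Tu$. So the degree in $a$ is stochastically dominated by $\mathrm{Poisson}(y^2)$.

Components of different degrees in $a$ do not interfere in the law of $\|a\|^2$. On the component of degree $m$, polar coordinates show that $\|a\|^2$ has the law $\mathrm{Gamma}(m+n)$. Its first two moments are $m+n$ and $(m+n)(m+n+1)$. Hence
$$\mathbb E\|a\|^2\le y^2+n,\qquad\mathbb E\|a\|^4\le(y^2+n+1)^2. \tag{6}$$
The same bounds hold for $a'$. Now consider
$$R=\|G^Tu\|^2=\|a-\overline{a'}\|^2=\|a\|^2+\|a'\|^2-2\,\mathrm{Re}\sum_la_la_l' .$$

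**Parts (b) and (c).** By (6), $\mathbb ER\le4(y^2+n)\le5k$. If $\lambda>0$, Lemma 5 improves this to $\mathbb ER\le2n+6\sqrt k\le10\sqrt k$. Sum over an eigenbasis with the weights $\lambda^2$, whose total is $1$. We get
$$\mathbb E\|HG\|_F^2\le5k,\qquad\mathbb E\|H_+G\|_F^2\le10\sqrt k .$$
For large $C_0$, Markov's inequality shows that each of (b) and (c) fails with probability at most $0.01$.

**Part (d).** Let $\lambda<0$. Since $\|a\|^2+\|a'\|^2\ge2|\sum_la_la'_l|$, Lemma 5 gives $\mathbb ER\ge4(y^2-3\sqrt k)$. Since $R\le2\|a\|^2+2\|a'\|^2$, (6) gives $(\mathbb ER^2)^{1/2}\le4(y^2+3\sqrt k)$.

The hypothesis of (d) says that $y^2\ge C_0\sqrt k/4$. For large $C_0$, we therefore have $\mathbb ER\ge3y^2$ and $\operatorname{Var}R\le192y^2\sqrt k$. Thus
$$\Pr[R<y^2]\le48\sqrt k/y^2\le192/C_0\le0.01 .$$

**Part (a).** Let $\mathcal A$ be the event $\|Z\|>\sqrt2(\sqrt d+\sqrt n+3\sqrt k)$. By (G2), $\gamma(\mathcal A)\le2e^{-9k/2}$. Split $\psi$ into its parts of degree at most $k$ and above $k$. The second part has squared norm at most $1/(9\nu)$. For the first, (G1) in the variables $Z$ and the Cauchy–Schwarz inequality give
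$$\|\mathbf 1_{\mathcal A}J\psi_{\le k}\|^2\le3^k\gamma(\mathcal A)^{1/2}.$$
Both quantities tend to zero as $k$ grows, and the same argument applies to $Z'$. Outside the two exceptional events,
$$\|G\|\le\|Z\|+\|Z'\|\le2\sqrt2(\sqrt d+4\sqrt k)\le12\sqrt{d+k}.$$
So (a) fails with probability at most $0.01$ for large $C_0$. Together with the replacement of the true state by $\psi$, the total failure probability is at most $0.05$. ∎

### 4.3 Target state and query complexity

**Theorem 6.** *There is an absolute constant $C_1$ such that, for every real symmetric $H$:*

*(i) For $k\ge C_1B$, the NCF problem can be solved with $k$ copies and $O(K\sqrt{d/k}+B)$ queries.*

*(ii) It can be solved with $O(K\sqrt d+B)$ copies and $O(B)$ queries.*

*(iii) The semidefiniteness test can be solved with $O(K\sqrt d+K^4)$ copies and no queries.*

*Proof.* Let $\eta>0$ be a small absolute constant, and put $\delta^2=\eta\epsilon\alpha^4$. We take $k\ge\delta^{-4}=\eta^{-2}B$, divisible by $4$. Let $p$ be the filter of Theorem 3. One use of it costs $O(\alpha^{-1}\epsilon^{-2})$ queries.

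Condition on the conclusions of Theorem 5. If $\lambda_{\min}(H)<-\alpha$, apply part (d) to a least eigenvector, which is allowed for small $\eta$. Let $g_l$ be the columns of $G$, and put
$$w_l=p(H^2)Hg_l,\qquad w=\sum_l\|w_l\|^2 .$$
On success, the algorithm outputs $|w_l\rangle$ with probability $\|w_l\|^2/w$. Part (d) gives
$$\lambda_{\min}(H)<-\alpha\quad\Longrightarrow\quad w\ge k\alpha^4/64. \tag{7}$$

**Wrong outputs.** Let $\Pi$ project onto the eigenvalues of $H$ above $-\alpha+\epsilon/2$. The sketch suppresses the positive ones, and the filter suppresses the rest:
$$\sum_l\|\Pi w_l\|^2\le\|H_+G\|_F^2+\delta^2\|HG\|_F^2\le2C_0\delta^2k .$$
Call $l$ *bad* if $\|\Pi w_l\|^2>(\epsilon/4)\|w_l\|^2$. If $l$ is not bad and $w_l\ne0$, then $\|H\|\le1$ implies
$$\frac{w_l^THw_l}{\|w_l\|^2}\le-\alpha+\frac\epsilon2+2\cdot\frac\epsilon4=-\alpha+\epsilon .$$
The bad indices satisfy
$$\sum_{l\text{ bad}}\|w_l\|^2\le8C_0\eta\,k\alpha^4. \tag{8}$$

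It now suffices to give a procedure with two properties:

- It succeeds with probability at least $0.9$ whenever $w\ge k\alpha^4/64$.
- Its success probability is always $O(w/(k\alpha^4))$, with a constant independent of $\eta$.

By (7), a false non-vector statement then has probability at most $0.1$. By (8), a bad output has probability $O(\eta)$, which is at most $0.05$ for small $\eta$. Including the failure of the sketch, the total error is at most $0.2$.

**Part (i).** After $G^T/\Delta$ is applied, the flagged part is $\Delta^{-1}\sum_lHg_l\otimes e_l$. By (b), its norm is at most $\beta_*=\min(1,\sqrt{C_0k}/\Delta)$. Amplify it with $m$ calls, where $m$ is the largest odd integer not exceeding $1/\beta_*$.

The resulting angle is at most $\pi/2$, so the flagged part is multiplied by a factor between $2m/\pi$ and $m$. Also $m/\Delta=\Theta(k^{-1/2})$. After the filter, the circuit of step 2 therefore has success probability $\Theta(w/k)$. It uses $O(\sqrt{d/k}+\alpha^{-1}\epsilon^{-2})$ queries.

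In step 3, amplify this circuit with $1,3,9,\dots$ calls, up to a sufficiently large constant times $K$. Repeat each trial eleven times, and stop at the first success. If $w\ge k\alpha^4/64$, one of the amplified angles lies in $[\pi/6,\pi/2]$. The success probability is then at least $1-(3/4)^{11}>0.9$.

A trial with $3^t$ calls multiplies the success probability by at most $9^t$. So the total success probability is always $O(K^2w/k)$, as required. The number of queries is $O(K\sqrt{d/k}+B)$.

**Part (ii).** Take $k=\Theta(K\sqrt d+B)$, and replace both amplifications by
$$M=\lceil400\Delta^2/(k\alpha^4)\rceil=O(K\sqrt d+K^2)$$
independent trials on fresh copies. In a trial, measure the control qubit. If it is $1$, apply $G^T/\Delta$ and measure the flag. Apply the filter only if this also succeeds.

A trial succeeds with probability $w/(2\Delta^2)$. This gives the second property. It also gives overall success probability above $0.95$ when $w\ge k\alpha^4/64$. By (b), the expected number of uses of the filter is $O(K^2)$. Stopping at twenty times this bound loses at most $0.05$ in probability. The filters then use $O(K^2\alpha^{-1}\epsilon^{-2})=O(B)$ queries.

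**Part (iii).** Run the trials of part (ii) without the filter, with $k=\Theta(K\sqrt d+\eta^{-2}K^4)$. Answer "semidefinite" if no trial succeeds. Now $w=\|HG\|_F^2$, and (7) still holds. If $H\succeq0$, then $w\le C_0\sqrt k$ by (c). In that case a success has probability $O(K^2/\sqrt k)=O(\eta)$. ∎

*Proof of Theorem 2.* Use half of the queries to make further copies. If $k^2\ge CK^2d/2$, Theorem 6(ii) applies. Otherwise $(k+T)T^2\ge CK^2d/2$, so
$$K\sqrt{d/(k+T/2)}\le2T/\sqrt C,$$
and Theorem 6(i) applies. In both cases the remaining queries suffice when $C$ is large. The last assertion is Theorem 6(iii). ∎

## 5 Conclusion

The column oracles in [1] cannot be replaced by a circuit for the amplitude encoding without losing the polylogarithmic dependence on $d$. The obstruction is the sign of an eigenvalue. For $K\ge2$ and $d\ge K^{10}(F/\epsilon)^6$, finding a negative curvature direction takes $\Theta(K^{2/3}d^{1/3})$ queries, and testing semidefiniteness takes $\Theta(K\sqrt d)$ copies. We have not optimized the overhead $B$, so the complexity for smaller $d$ remains open. It is also open whether the query bound can be attained with a comparable number of gates.

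## References

[1] K. Zhang, M.-H. Hsieh, L. Liu, D. Tao. Quantum algorithm for finding the negative curvature direction in non-convex optimization. arXiv:1909.07622.

[2] I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS, 2017.

[3] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. *Nature Physics* 10, 2014.

[4] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. STOC, 2020.

[5] A. Bakshi, N. Chepurko, R. Jayaram. Testing positive semi-definiteness via random submatrices. arXiv:2005.06441.

[6] D. Needell, W. Swartworth, D. P. Woodruff. Testing positive semidefiniteness using linear measurements. arXiv:2204.03782.

[7] R. D. Somma, G. H. Low, D. W. Berry, R. Babbush. Quantum algorithm for linear matrix equations. arXiv:2508.02822.

[8] L. Mor Yosef, H. Avron. On encoding matrices using quantum circuits. arXiv:2510.20030.

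[9] T. Haug, K. Bharti, D. E. Koh. Pseudorandom unitaries are neither real nor sparse nor noise-robust. arXiv:2306.11677.

[10] Q. Wang, Z. Zhang. Quantum lower bounds by sample-to-query lifting. arXiv:2308.01794.

[11] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. arXiv:2510.07622.

[12] S. Aaronson, R. Kothari, W. Kretschmer, J. Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. CCC, 2020.

[13] A. Belovs, A. Rosmanis. Tight quantum lower bound for approximate counting with quantum states. arXiv:2002.06879.

[14] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

[15] G. Brassard, P. Høyer, A. Tapp. Quantum algorithm for the collision problem. arXiv:quant-ph/9705002.

[16] M. Keyl. Quantum state estimation and large deviations. *Rev. Math. Phys.* 18, 2006.

[17] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.

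[18] R. Howe. Remarks on classical invariant theory. *Trans. Amer. Math. Soc.* 313, 1989.

[19] T. Holstein, H. Primakoff. Field dependence of the intrinsic domain magnetization of a ferromagnet. *Phys. Rev.* 58, 1940.

[20] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.

[21] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[22] S. Axler, P. Bourdon, W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.

[23] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.

[24] R. Goodman, N. R. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

[25] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[26] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

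## Appendix A

**The proof of Lemma 1.** Let $M$ be the isometry $f\mapsto f\otimes v$. By (1), $M=M_++M_-$, where $M_\pm$ changes the harmonic degree by $\pm1$. For $f$ of harmonic degree $\ell$,
$$\|M_-f\|^2=\frac{\ell}{2\ell+q-2}\|f\|^2\le\frac\ell q\|f\|^2,\qquad\|M_+f\|^2=\|f\|^2-\|M_-f\|^2 .$$

The operator $S$ consists of two applications of $M$. Its parts that change the degree by $\pm2$ anticommute with $\Gamma$, since $i^{\pm2}=-1$. The remaining part is $S_\circ=M_+M_-+M_-M_+$. It preserves the degree, and it has norm at most $2\sqrt{(\ell+1)/q}$ at degree $\ell$. Thus
$$\Gamma S+S\Gamma=2S_\circ\Gamma,\qquad\Gamma S^\dagger+S^\dagger\Gamma=2S_\circ^\dagger\Gamma .$$
Summing squared norms over the degrees proves the first claim.

The part of $v^{\otimes2t}$ of harmonic degree $2t$ is $M_+^{2t}1$. Its squared norm is at least $1-\sum_{\ell<2t}\ell/q\ge1-2t^2/q$. The operator $\Gamma-(-1)^t$ kills this part and has norm at most $2$. This proves the second claim. ∎

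**The proof of Lemma 2.** It suffices to treat scalar $f$. Put $m=d-1$, and regard $V$ as the first $r$ columns of a Haar random matrix $O\in O(m)$. Let $L_{ab}$ be differentiation along the rotation of columns $a$ and $b$. These operators are skew-adjoint on $L^2(O(m))$.

The columns with index above $r$ form an orthonormal basis of the tangent space at $v_j$ to the sphere of $\mathcal U_j$. Therefore
$$(q-1)\langle f,N_jf\rangle\le\langle f,N_j(N_j+q-2)f\rangle=\sum_{b>r}\|L_{jb}f\|^2 .$$
The pairs $(j,b)$ are distinct for different $j$. Summing over $j$ gives
$$(q-1)\sum_j\langle f,N_jf\rangle\le\langle f,\mathcal Cf\rangle,\qquad\mathcal C=-\sum_{a<b}L_{ab}^2 .$$

Polynomials of degree at most $D$ are spanned by the matrix coefficients of $O^{\otimes t}$ with $t\le D$. Put $\Phi=\sum_ae_a\otimes e_a$. Expanding the squares shows that, on $(\mathbb C^m)^{\otimes t}$, the Casimir operator $\mathcal C$ equals
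$$t(m-1)+2\sum_{i<j}\big(\mathrm{Swap}_{ij}-|\Phi\rangle\langle\Phi|_{ij}\big).$$
Its eigenvalues are thus at most $t(t+m-2)$. Hence $\langle f,\mathcal Cf\rangle\le7dD\|f\|^2$. The claim follows from $q-1\ge0.94d$. ∎

## Appendix B

**The proof of Lemma 3.** By (S1) and Schur's lemma, $\sigma_t^\dagger\sigma_t$ acts on $\mathcal P_\mu$ as a scalar $\theta_{\mu,t}$. We find these scalars by applying the substitution to $e_Y$, which gives $e_Y(ZZ'^T)\,e_Y(X)$.

Let $\xi_i$ be the eigenvalues of $Y^\dagger Y$, and take them smaller than $1$. By equivariance we may assume that $Y$ is diagonal. For scalar variables $z,z'$, we have $\|\exp(\sqrt\xi\,zz')\|^2=\sum_m\xi^m$. So the degree $t$ part of $e_Y(ZZ'^T)$ has squared norm equal to the degree $t$ part of $\prod_i(1-\xi_i)^{-n}$. Also $\|e_Y\|^2=e^{\sum_i\xi_i}$. By (S1) and (S3),
$$\sum_\mu\theta_{\mu,t}\frac{s_\mu(\xi)}{h_\mu}=\|\sigma_te_Y\|^2=\sum_{|\pi|=t}\sum_\rho\frac{s_\pi(1^n)}{h_\rho}\,s_\pi(\xi)s_\rho(\xi).$$

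Compare the coefficients of $s_\mu$. A contributing $\pi$ lies inside $\mu$ and has at most $n$ rows, so $\pi\subset\mu^\uparrow$. There is no such $\pi$ if $t>|\mu^\uparrow|$. If $t=|\mu^\uparrow|$, the only contribution has $\pi=\mu^\uparrow$ and $\rho=\mu^\downarrow$, with coefficient $1$. ∎

**The proof of Lemma 4.** Let $\square$ lie in row $i$, so that $c=\mu_i+1-i$. Since $c\ge1$, we have $\mu_i\ge i$, and hence $i^2\le|\mu|\le k$. Thus $i\le n$.

Let $\ell_j$ be the height of column $j$ of $\mu^\downarrow$. For a box $b$ of $\mu^\uparrow$, let $j(b)$ be its column and $h(b)$ its hook length in $\mu^\uparrow$. Its hook length in $\mu$ is $h(b)+\ell_{j(b)}$. The hook lengths of $\mu$ below row $n$ are those of $\mu^\downarrow$. So (S3) gives
$$\theta_\mu=\prod_{b\in\mu^\uparrow}(n+c(b))\,\frac{h(b)+\ell_{j(b)}}{h(b)} .$$

The column of $\square$ contains no box below row $n$. Adding $\square$ therefore contributes the factor $n+c$, and it changes only the fractions for the boxes $(i,j)$ with $j\le\mu_{n+1}$. For such a box, the hook length $t_j=c+n-j$ increases by one. Hence
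$$\kappa^2=(n+c)\prod_{j\le\mu_{n+1}}\Big(1-\frac{\ell_j}{(t_j+1)(t_j+\ell_j)}\Big).$$

We have $\mu_{n+1}\le k/(n+1)<n$, so $t_j\ge c$. Also $\sum_j\ell_j\le k$. The product thus lies in $[0,1]$ and is at least $1-k/c^2$. Its square root is at least as large, which gives $\kappa\ge\sqrt c\,(1-k/c^2)$. ∎
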